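\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\MSO}{\ensuremath{\mathsf{MSO}}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\race}{\mathsf{race}}
\newcommand{\ts}{\mathsf{ts}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\down}{{\downarrow}}

\title{Concurrent Timed Systems: a Definability Dichotomy\\
for Hereditary and Bounded Tree-Width Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph of events with timing constraints is realizable if its events can be
time-stamped in agreement with the constraints and the causal order. For bounded
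constants, Akshay, Gastin, Jug\'e and Krishna showed that realizability is
logically definable on linear orders but not on orders of width two, and asked
which concurrent systems can be analyzed. We introduce the \emph{race number}, a
parameter of the untimed graph that measures how far two sides of a cycle can
advance independently. On every class of bounded race number, realizability is
definable in monadic second-order logic (\MSO) with edge quantifiers. The converse
holds for every class of bounded tree-width and every hereditary class of partial
orders. We derive an exponential-time emptiness test for concurrent timed systems
whose behaviors obey given bounds on tree-width and race number. Finally, over an
\MSO-definable class, untimed universality of \MSO-specified timed systems is
decidable if and only if both parameters are bounded.
\end{abstract}

\section{Introduction}

Much of the theory of timed automata rests on one fact: after time is forgotten,
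the feasible runs form a regular language~\cite{AD94}. For systems with stacks and
queues, runs are better seen as graphs, and logical definability takes the place of
regularity. Akshay, Gastin, Jug\'e and Krishna~\cite{AGJK19} proved the
corresponding fact. If the events of a graph are linearly ordered and the constants
are bounded, then a formula can say that the timing constraints are
\emph{realizable}. Timed verification thereby reduces to untimed verification,
which is decidable under a bound on tree-width.

The behaviors of concurrent systems are only partially ordered. In~\cite{AGJK19} it
is shown that two chains already make realizability undefinable in \MSO, and the
paper ends by asking for classes of concurrent systems that can be analyzed. Passing
to interleavings does not settle this, since it may destroy the bound on tree-width.
For instance, $m$ independent threads form a forest, while a round-robin
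interleaving of them contains a grid.

Our goal is to find out which kind of concurrency defeats the logical method. The
answer is a single pattern. An \emph{$n$-race} is a cycle with $n$ marked edges on
one side and $n$ on the other, such that for any choice of one marked edge per side,
some consistent global state cuts the cycle at exactly these two edges
(Figure~\ref{fig:race}). The \emph{race number} of a graph is the largest such $n$.
The notion does not mention time, and is unrelated to data races. Two long threads
between a fork and a join form a long race. Threads that are spawned and never
interact again do not, however many there are.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,thick,s/.style={draw,rounded corners,minimum size=7mm}]
\node[s] (L) at (0,0) {$L$};
\node[s] (X1) at (2.2,0.9) {$X_1$};
\node[s] (X2) at (4.8,0.9) {$X_2$};
\node[s] (Y1) at (2.2,-0.9) {$Y_1$};
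\node[s] (Y2) at (4.8,-0.9) {$Y_2$};
\node[s] (U) at (7,0) {$U$};
\draw (L) -- node[above] {$a_1$} (X1);
\draw (X1) -- node[above] {$a_2$} (X2);
\draw (X2) -- node[above,pos=0.75] {$a_3$} (U);
\draw (L) -- node[below,pos=0.2] {$b_1$} (Y1);
\draw (Y1) -- node[below] {$b_2$} (Y2);
\draw (Y2) -- node[below] {$b_3$} (U);
\draw[-,dashed,rounded corners] (1.3,-1.2) -- (1.3,0) -- (5.7,0) -- (5.7,1.3);
\end{tikzpicture}
\caption{A $3$-race. Boxes are connected pieces of a cycle. For all $i,j$, some
downward closed set cuts the cycle exactly at $a_i$ and $b_j$. The dashed line shows
the case $i=3$, $j=1$.}
\label{fig:race}
\end{figure}

Our first contribution is that realizability, with open and closed guards and
bounded constants, is \MSO-definable on graphs of bounded race number
(Theorem~\ref{thm:def}). Here and below, \MSO{} may quantify over sets of edges. No
bound on tree-width, degree or number of processes is needed. The proof shows that,
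in the absence of long races, a suitable integer schedule has a spanning tree along
which the ends of every edge are joined by a walk that is almost monotone in time. A
finite automaton can check each constraint along that walk.

Our second contribution is the converse. On a class of bounded tree-width, or on a
class given by a hereditary family of partial orders, realizability is definable
\emph{only if} the race number is bounded (Theorem~\ref{thm:dich}). In these two
settings, this gives the exact scope of the logical method.

Our third contribution concerns algorithms. Under given bounds on tree-width and race
number, emptiness of concurrent timed systems can be checked in exponential time.
Under a bound on tree-width, one can also decide whether a bound on races exists
(Theorem~\ref{thm:empty}). For questions that negate realizability, both bounds are
necessary: over an \MSO-definable class, untimed universality of \MSO-specified
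systems is decidable exactly when tree-width and race number are bounded
(Theorem~\ref{thm:univ}).

\subparagraph{Related work}
Tree-width was applied to untimed systems with data structures
in~\cite{MP11,AGN14}, and to sequential timed systems in~\cite{AGK16,AGJK19}. Linear
orders have race number at most one, so Theorem~\ref{thm:def} covers the graphs
of~\cite{AGJK19}. That paper obtains a formula in a weaker logic, a propositional
dynamic logic, from which its complexity bound follows. We construct a tree
automaton directly. Our treatment of strict guards adapts its acyclicity condition
on fractional parts.

For time-constrained message sequence graphs, reachability is undecidable in
general~\cite{GMN09}. Positive results include emptiness under existentially bounded
channels~\cite{ABG07}, coverage for restricted scenario graphs~\cite{AMN07}, and
emptiness under bounded drift~\cite{AGHY12}. Clemente~\cite{Cle18} classifies the
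decidable topologies of timed communicating automata, and Iosif~\cite{Ios15} studies
flat recursive systems of difference constraints. These results concern particular
models, and some of them allow long races. We classify untimed graphs, allowing all
bounded constraints on their edges.

Close in spirit is the recent work of Chakraborty, Ordyniak and
Siebertz~\cite{COS26} on metric extensions of \MSO. They certify integer potentials
when the cycle space is generated by short cycles, and identify long geodesic cycles
as an obstruction. Their graphs carry no causal order. With an order, long cycles
can be harmless, and the generators we find are short in time but not in length. The
tree in Lemma~\ref{lem:tree} is a form of the Edmonds--Giles representation of
cross-free families~\cite{EG77}. Lemma~\ref{lem:greedy} is inspired by Manning's
bottleneck criterion for quasi-trees~\cite{Man05}.

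\section{Preliminaries}

\subparagraph{Graphs and cuts}
A \emph{graph} $G=(V,E)$ is a finite directed multigraph without loops. Its vertices
are called \emph{events}. Each edge is \emph{causal} or \emph{neutral}, and causal
edges form no directed cycle. A \emph{causal path} is a directed path of causal
edges, and we write $u\preceq v$ if there is one from $u$ to $v$. All other walks,
paths and cycles of $G$, as well as connectivity, use both kinds of edges and ignore
directions. A set of events is connected if the subgraph it induces is.

A \emph{cut} is a $\preceq$-downward closed set of events, and $\down X$ is the least
cut containing $X$. A map $h\colon V\to\mathbb R$ is \emph{monotone} if $u\preceq v$
implies $h(u)\le h(v)$. By \emph{duality} we mean reversing all causal edges and the
direction of time.

\subparagraph{Weightings and realizability}
Let $M\ge1$. An \emph{$M$-weighting} attaches to each edge a set of constraints
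$\ts(v)-\ts(u)\lhd\alpha$. Here $u,v$ are the ends of the edge in either order,
${\lhd}\in\{<,\le\}$, and $\alpha$ is an integer with $|\alpha|\le M$. The weighting
is \emph{realizable} if some monotone $\ts\colon V\to\mathbb R$ satisfies all its
constraints. In the weighted graphs of~\cite{AGJK19}, successor edges are causal and
constraint edges are neutral.

\subparagraph{Logic and tree-width}
Formulae of \MSO{} quantify over events, edges, and sets of either. An $M$-weighting
is coded by a tuple of sets of edges. Realizability is \emph{definable on a class
$\cC$} if, for every $M$, some sentence holds in an $M$-weighted graph of $\cC$
exactly when the weighting is realizable.

A \emph{$k$-term} builds a graph using $k+1$ names. It starts from single named
events and single edges with named ends. Its operations glue two graphs along equally
named events, or forget a name. We assume that all names are eventually forgotten. We
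use three standard facts.
\begin{enumerate}
\item[(F1)] The $k$-terms denote exactly the graphs of tree-width at most $k$. Every
\MSO{} formula translates effectively into a tree automaton on $k$-terms, with free
variables coded by labels~\cite{CE12}.
\item[(F2)] Fix a sentence $\varphi$ and a finite set of names. Graphs with named
events fall into finitely many types, such that the truth of $\varphi$ in a gluing
depends only on the types of the two parts~\cite{CE12}.
\item[(F3)] A class of graphs with a decidable \MSO{} theory has bounded
tree-width~\cite{See91}.
\end{enumerate}

\section{Races and the definability of realizability}

\begin{definition}\label{def:race}
Let $p,q\ge1$. A \emph{$(p,q)$-race} is a closed walk
\[
L\;a_1\,X_1\,a_2\cdots X_{p-1}\,a_p\;U\;b_q\,Y_{q-1}\cdots b_2\,Y_1\,b_1
\]
with the following properties. The \emph{marked edges} $a_i,b_j$ are pairwise
distinct. The \emph{segments} $L,X_i,U,Y_j$ are walks, possibly reduced to one event.
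For all $i\le p$ and $j\le q$, some cut $D_{ij}$ contains
$L,X_1,\dots,X_{i-1},Y_1,\dots,Y_{j-1}$ and is disjoint from the other segments.

An \emph{$n$-race} is an $(n,n)$-race. The \emph{race number} $\race(G)$ is the
largest $n$ such that $G$ has an $n$-race, or $0$ if there is none.
\end{definition}

Any two segments are separated by some $D_{ij}$, so the segments are disjoint.
Shortening each of them to a path turns the race into a cycle. Unmarking edges gives
smaller races, and duality preserves the race number. The next lemma will let us add
clock edges at almost no cost.

\begin{lemma}\label{lem:trans}
If $G'$ is obtained from $G$ by adding edges between comparable events, without
changing $\preceq$, then $\race(G)\le\race(G')\le\race(G)+1$.
\end{lemma}

\begin{proof}
The first inequality is clear. Take an $(n+1)$-race of $G'$ with $n\ge1$. Put
$A_i=\down(L\cup X_1\cup\dots\cup X_{i-1})$ and
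$B_j=\down(L\cup Y_1\cup\dots\cup Y_{j-1})$. We may assume $D_{ij}=A_i\cup B_j$.
Replace each new edge of the walk by a causal path of $G$. Such a path crosses a cut
once if the cut separates its ends, and not at all otherwise. So the new walk crosses
each $D_{ij}$ exactly twice.

If $a_i$ was replaced and $i\ge2$, its path goes upward from $X_{i-1}$ and hence
avoids $B_{n+1}$. The edge at which it leaves $D_{ij}$ is therefore independent of
$j$. The same holds for $b_j$ with $j\ge2$. The $2n$ crossing edges with $i,j\ge2$
thus mark an $n$-race of $G$.
\end{proof}

\begin{example}\label{ex:races}
(a) Suppose that the Hasse diagram of $\preceq$ has no undirected cycle and that all
edges join comparable events. Then $\race(G)\le1$ by Lemma~\ref{lem:trans}. This
covers linear orders with arbitrary extra edges, and recursive programs that spawn
threads without joining them.

(b) Let $G$ be a fork-join graph, built from causal edges by series and parallel
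composition. Every cycle consists of two directed source-to-sink paths, one in each
operand of some parallel composition. So $\race(G)$ is the largest $n$ such that both
operands of some parallel composition have a directed path of $n$ edges.

(c) In a race, every event of $\bigcup_iX_i$ is incomparable with every event of
$\bigcup_jY_j$. So $\race(G)\le n$ if there are no two sets of $n$ events that are
incomparable in this way. This covers systems that meet at a barrier after boundedly
many events, whatever their data structures.
\end{example}

\subsection{The first main result: definability without long races}

\begin{theorem}\label{thm:def}
For all $n,M\ge1$, one can construct an \MSO{} sentence over $M$-weighted graphs that
\begin{enumerate}
\item[(i)] holds only if the weighting is realizable, and
\item[(ii)] holds for every realizable weighting of a graph $G$ with $\race(G)<n$.
\end{enumerate}
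For every $k$, a tree automaton on $k$-terms with the same two properties can be
constructed in time $2^{\mathrm{poly}(k,n,M)}$.
\end{theorem}

The proof has three steps. We derive a parity law from the absence of $n$-races, use
it to build a spanning tree, and turn the tree into a certificate. In the first two
steps, $G$ is a connected graph with at least one edge and $\race(G)<n$.

\subsubsection{A parity law for slow walks}

For $h\colon V\to\mathbb Z$, we call $h(v)$ the \emph{level} of $v$. A walk is
\emph{$h$-slow} if the level changes by at most one at each step. We first show that
a slow walk which leaves a connected cut and returns to it has a shortcut of bounded
height.

\begin{lemma}\label{lem:greedy}
Let $h\colon V\to\mathbb Z$ be monotone and let $D$ be a connected cut. Let
$x\,y\cdots y'\,x'$ be an $h$-slow walk with $x,x'\in D$, whose inner part
$\Pi=y\cdots y'$ avoids $D$. Suppose $h(y)=h(y')=\ell$. Then $y$ and $y'$ are
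connected within
\[
Z=\{v : h(v)<\ell+n\text{ and }w\preceq v\text{ for some }w\text{ on }\Pi\}.
\]
\end{lemma}

\begin{proof}
Suppose that $y$ and $y'$ lie in different components $Z_1$ and $Z_2$ of $Z$. The set
$Z$ avoids $D$ and contains every causal path between two of its events. So no event
of $Z_1$ is comparable with an event of $Z_2$. We construct an $n$-race.

Put $A_1=D$ and $y_1=y$, and let $a_1$ be the first edge of the walk. We maintain that
$y_i\in Z_1$, that $h(y_i)\le\ell+i-1$, and that $\Pi$ avoids $A_i$ from $y_i$ onward.
For $i<n$, let $A_{i+1}=A_i\cup\down y_i$. This cut avoids $Z_2$, and in particular
$y'$. Let $x_{i+1}$ be the last event of $\Pi$ in $A_{i+1}$, let $a_{i+1}$ be the next
edge, and let $y_{i+1}$ be the next event.

We have $x_{i+1}\notin A_i$, hence $x_{i+1}\preceq y_i$. Let $X_i$ be a causal path
from $x_{i+1}$ to $y_i$, read backward. It lies in $Z_1$ and in
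$A_{i+1}\setminus A_i$. Moreover $h(y_{i+1})\le h(x_{i+1})+1\le\ell+i$, so
$y_{i+1}\in Z_1$.

Now run the same construction backward from $y'$, on the part of $\Pi$ between $y_n$
and $y'$. This gives cuts $B_1=D,B_2,\dots,B_n$ that avoid $Z_1$, edges $b_j$, events
$y'_j$, and segments $Y_j\subseteq Z_2\cap(B_{j+1}\setminus B_j)$. Let $U$ be the part
of $\Pi$ from $y_n$ to $y'_n$. It avoids $A_n\cup B_n$. Let $L$ be a path from $x'$ to
$x$ in $D$. With $D_{ij}=A_i\cup B_j$ we obtain an $n$-race, a contradiction.
\end{proof}

The shortcut need not be slow, which prevents us from simply iterating the lemma. The
next proof gets around this by changing the levels after each use.

\begin{lemma}\label{lem:parity}
Let $h\colon V\to\{0,\dots,2n+1\}$ be monotone, and let $X$ be a union of components
of the band $\{v:1\le h(v)\le2n\}$. Every $h$-slow closed walk has an even number of
steps between $X$ and level $0$, and an even number between $X$ and level $2n+1$.
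\end{lemma}

\begin{proof}
A step with exactly one end in $X$ has its other end at level $0$ or $2n+1$. So the
two numbers have the same parity. Suppose that they can be odd. Choose such $h$, $X$
and a walk $C$ with as few visits as possible to levels $0$ and $2n+1$. Both levels
are visited.

Call a set $W$ of events \emph{upper} if
\begin{itemize}
\item $V\setminus W$ is nonempty and connected;
\item every edge between $W$ and $V\setminus W$ has level $>n$ at its end in $W$, and
level $\le n$ at its other end;
\item $C$ visits level $2n+1$ inside $W$.
\end{itemize}
\emph{Lower} sets are defined dually, using $2n+1-h$. The complement of any component
of $\{h\le n\}$ is upper. Let $W$ be inclusion-minimal among all upper and lower sets.
By duality, assume that it is upper. Then $D=V\setminus W$ is a connected cut.

We claim that $C$ does not visit level $0$ inside $W$. Otherwise, let $Q$ be the
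component of $D\cup\{h>n\}$ that contains $D$, and put $W'=V\setminus Q$. Then $C$
visits level $0$ inside $W'$. Consider an edge between $w\in W'$ and $v\in Q$. We have
$w\in W$ and $h(w)\le n$. As $W$ is upper, $v\notin D$, so $h(v)>n$. Thus $W'$ is
lower. Since $G$ is connected, some edge joins $D$ to $W$, and its end in $W$ belongs
to $Q$. So $W'\subsetneq W$, contradicting minimality.

Each maximal part $\Pi$ of $C$ inside $W$ starts and ends at level $n+1$. By
Lemma~\ref{lem:greedy}, its ends are joined by a path of events that have level at
most $2n$ and lie above events of $\Pi$. This path is contained in $W$, and by the
claim it is contained in the band. Replace each $\Pi$ by such a path, obtaining a
closed walk $C'$.

Put $h'(v)=n+1$ if $v$ is both in $W$ and in the band, and $h'(v)=h(v)$ otherwise. On
$W$, the value of $h'$ is a nondecreasing function of that of $h$. Edges from $D$ to
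$W$ still go from level $\le n$ to level $>n$. So $h'$ is monotone. It has the same
band and the same extreme levels as $h$, and $C'$ is $h'$-slow. The walks $C$ and $C'$
have the same steps at level $0$, but $C'$ visits level $2n+1$ less often. This
contradicts the choice of $C$.
\end{proof}

\subsubsection{From schedules to spanning trees}

Fix a monotone map $\tau\colon V\to\mathbb Z$. The \emph{length} of an edge $uv$ is
$|\tau(u)-\tau(v)|$. An edge is \emph{short} if its length is at most $M$. We assume
here that the short edges connect all of $V$, and we put
\[
\rho=(2n+1)M,\qquad K=20\rho .
\]
The \emph{fall} of a walk $v_0\cdots v_m$ is the maximum of $\tau(v_i)-\tau(v_j)$ over
$i\le j$.

\begin{proposition}\label{prop:tree}
There is a spanning tree $S$ of $G$, with edges of length at most $K$, such that for
every edge $uv$ of $G$ with $\tau(u)\le\tau(v)$, some walk in $S$ from $u$ to $v$ has
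fall at most $K$.
\end{proposition}

We begin by splitting the time line into a tree, as far as the edges of $G$ allow.

\begin{lemma}\label{lem:tree}
There are an oriented tree $T$, with an integer height $\tau(z)$ on each node $z$ that
increases by one along each arc, and a height-preserving map $\pi$ from $V$ to the
nodes of $T$, such that:
\begin{enumerate}
\item[(a)] for every edge $uv$ of $G$ with $\tau(u)\le\tau(v)$, the path of $T$ from
$\pi(u)$ to $\pi(v)$ is directed;
\item[(b)] for every arc of $T$, both sides of the arc have nonempty connected
preimages in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that an edge \emph{uses} the nodes and arcs of its path in $T$. Consider the pairs
$(T,\pi)$ that satisfy (a) and in which every arc is used. The directed path on the
integers from $\min\tau$ to $\max\tau$ gives one. The number of arcs is at most the
total length of the edges of $G$, so we may choose a pair that maximizes it.

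Both sides of an arc $f$ have nonempty preimages, since $f$ is used. Suppose that the
preimage of a side $T'$ splits into nonempty sets $V_1,V_2$ with no edge between them.
Replace $T'$ and $f$ by two copies attached at the same node, and send $V_i$ to the
$i$th copy. Property (a) is preserved. As $G$ is connected, the used arcs form a
subtree containing the image of $V$, and we keep only this subtree. Every old arc has
a used copy. Both copies of $f$ are used, because some edge leaves each $V_i$. This
contradicts maximality.
\end{proof}

For a node $z$, let $N(z)$ be the set of ends of short edges that use $z$. The
\emph{slab} of $z$ is $\{v\in V:|\tau(v)-\tau(z)|\le\rho\}$. It contains $N(z)$. Since
the short edges connect $V$, we have $v\in N(\pi(v))$ for every event $v$, and
$N(z)\cap N(z')\ne\emptyset$ for every arc $zz'$.

\begin{lemma}\label{lem:local}
Any two events of $N(z)$ are connected within the slab of $z$.
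\end{lemma}

\begin{proof}
Join the two corresponding edges by a walk of short edges. It suffices to connect,
within the slab, the ends $y,y'$ of each maximal part $\Pi$ of this walk whose edges
do not use $z$. The image of $\Pi$ lies in one component of $T-z$. Let $W$ be the
preimage of that component. The edges $xy$ and $y'x'$ just before and after $\Pi$ use
$z$, so $x,x'\notin W$. By (b), we can extend $x\,\Pi\,x'$ to a closed walk $C$ by a
path outside $W$.

Put $\sigma(v)=\tau(v)-\tau(z)$ on $W$, and $\sigma(v)=0$ elsewhere. Every edge between
$W$ and its complement uses $z$, so $\sigma$ is monotone by (a). It changes by at most
$M$ at each step of $C$. Let $R$ be the component of $y$ in
$\{v\in W:|\sigma(v)|\le\rho\}$, and suppose $y'\notin R$. Then $\Pi$ has an odd number
of steps between $R$ and $\{|\sigma|>\rho\}$. By duality, we may assume that it has an
odd number between $R$ and $\{\sigma>\rho\}$.

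Let $h$ be $\lceil\sigma/M\rceil-1$, truncated to the interval $[0,2n+1]$. Then $h$ is
monotone and $C$ is $h$-slow. The band of $h$ is $\{M<\sigma\le\rho\}$, and its top
level is $\{\sigma>\rho\}$. The set $X=R\cap\{\sigma>M\}$ is a union of components of
the band. The steps of $C$ between $X$ and the top level are exactly those just
counted, which contradicts Lemma~\ref{lem:parity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $H$ be the spanning subgraph formed by the edges of length at most $2\rho$. It
contains every edge inside a slab. Choose an event $r_z\in N(z)$ for each node $z$.
Using Lemma~\ref{lem:local}, choose:
\begin{itemize}
\item for each event $v$, a walk $P_v$ from $v$ to $r_{\pi(v)}$ in the slab of
$\pi(v)$;
\item for each arc $f$ from $z$ to $z'$, a walk $Q_f$ from $r_z$ to $r_{z'}$ that runs
first in the slab of $z$ and then in that of $z'$.
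\end{itemize}
For an edge $e=uv$ of $G$ with $\tau(u)\le\tau(v)$, whose path in $T$ is
$f_1\cdots f_m$, put
\[
\hat e=P_u\,Q_{f_1}\cdots Q_{f_m}\,P_v^{-1}.
\]
This is a walk in $H$ from $u$ to $v$. It runs through a sequence of slabs whose
centers increase from $\tau(u)$ to $\tau(v)$.

We now add edge sets modulo two. For a cycle $C$ of $H$ we have
$\sum_{e\in C}\hat e=0$, because each $P_v$ and each $Q_f$ occurs an even number of
times. Hence $C=\sum_{e\in C}(e+\hat e)$. Each summand comes from a closed walk on
which $\tau$ varies by at most $4\rho$.

For $j\in\mathbb Z$, let $O_j$ and $H_j$ be the subgraphs of $H$ induced by the events
with $\tau$ in $[5\rho j,5\rho j+4\rho]$ and in $[5\rho j,5\rho j+9\rho]$,
respectively. The $O_j$ are pairwise disjoint, $H_j\cap H_{j+1}=O_{j+1}$, and
nonconsecutive $H_j$ are disjoint. We have shown that the cycle space of $H$ is the sum
of the cycle spaces of the $H_j$. Choose a maximal forest $E_j$ of each $O_j$. Extend
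$E_j\cup E_{j+1}$ to a maximal forest $F_j$ of $H_j$, and let $S=\bigcup_jF_j$. By
maximality of the $E_j$, we have $S\cap H_j=F_j$.

Suppose that $S$ contains a cycle $C$. Write $C=\sum_jC_j$ with $C_j$ in the cycle
space of $H_j$, and take the least $j$ with $C_j\ne0$. For each edge of $C_j$ in
$O_{j+1}\setminus E_{j+1}$, add its fundamental cycle with respect to $E_{j+1}$ to both
$C_j$ and $C_{j+1}$. Afterward, the edges of $C_j$ in $O_{j+1}$ belong to $E_{j+1}$.
Its other edges occur in no other summand, so they belong to $C\subseteq S$. Thus
$C_j\subseteq F_j$, which forces $C_j=0$. Only finitely many $H_j$ are nonempty, so
repeating this gives $C=0$, a contradiction.

So $S$ is a forest. Each edge of $H$ lies in some $H_j$, and its ends are joined by a
path of $F_j$, on which $\tau$ varies by at most $9\rho$. Substituting these paths in
$\hat e$ gives a walk in $S$ that stays within $10\rho$ of a nondecreasing sequence of
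centers. Its fall is at most $20\rho$. In particular $S$ is connected.
\end{proof}

\subsubsection{Certificates for open and closed guards}

Consider an $M$-weighting of an arbitrary graph. For each causal edge from $u$ to $v$,
add the constraint $\ts(u)-\ts(v)\le0$. A map $\tau\colon V\to\mathbb Z$ is a
\emph{weak solution} if $\tau(v)-\tau(u)\le\alpha$ for every constraint
$\ts(v)-\ts(u)\lhd\alpha$. When equality holds, we call the constraint \emph{tight} and
view it as an arc from $u$ to $v$. A weak solution is \emph{good} if no directed cycle
of tight constraints contains a strict one.

\begin{lemma}\label{lem:weak}
A weighting is realizable if and only if it has a good weak solution. If the graph is
connected, this solution can be chosen so that its short edges connect $V$.
\end{lemma}

\begin{proof}
Let $\tau$ be good, and let $g(v)$ be the number of events reachable from $v$ along
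tight constraints. Then $g$ does not increase along a tight constraint, and it
decreases along a strict tight one. All other constraints have slack at least one. So
$\tau+g/(|V|+1)$ is a realization.

Conversely, if $\ts$ is a realization, then $\lfloor\ts\rfloor$ is a weak solution.
Moreover every weak solution is good: the constants on a tight cycle sum to zero, so a
strict constraint on it would give $0<0$.

Finally, let $Q\ne V$ be a component of the short edges. Every constraint on an edge
leaving $Q$ has $\tau(v)-\tau(u)\le-M-1$, so it survives a shift of $\tau$ on $Q$ by
one. Shift repeatedly in a direction that shortens a fixed edge leaving $Q$, until some
edge leaving $Q$ becomes short. This reduces the number of components, and we iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
We use a word automaton $\mathcal B$, with $O(K)$ states, that reads increments in
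$[-K,K]$. At first it stores their sum, and rejects if the sum goes below $-K$. Once the
sum exceeds $K+M$, it stores only the distance from the current sum to the largest sum
so far, and rejects if this distance exceeds $K$. In this second mode the sum stays
above $M$. At the end, $\mathcal B$ outputs the sum if it lies in $[0,M]$, outputs
$\infty$ if it is larger, and rejects if it is negative. Its outputs are always correct.
It rejects no sequence with nonnegative sum and fall at most $K$.

A \emph{certificate} consists of a set $S$ of edges, an increment in $[-K,K]$ on each
edge of $S$, and, for each edge $e$ of $G$, an ordering $(u,v)$ of its ends and a value
$d(e)\in\{0,\dots,M,\infty\}$. An increment is negated when its edge is read backward.
We require:
\begin{enumerate}
\item[(C1)] $S$ is a forest.
\item[(C2)] For each edge $e$, there is a walk in $S$ from $u$ to $v$ on which
$\mathcal B$ outputs $d(e)$.
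\item[(C3)] Reading $d(e)$ as the difference $\tau(v)-\tau(u)$, all constraints hold
weakly, and no directed cycle of tight constraints contains a strict one.
\end{enumerate}
By (C1), the increments are the differences of some map $\tau\colon V\to\mathbb Z$. By
(C2), $d(e)$ is the true difference along $e$, where $\infty$ stands for a value above
$M$. This information determines which constraints hold and which are tight. So (C3)
says that $\tau$ is a good weak solution, and the weighting is realizable. Conversely,
if the weighting is realizable and $\race(G)<n$, we obtain a certificate by applying
Lemma~\ref{lem:weak} and Proposition~\ref{prop:tree} to each component that has an edge.

A certificate is a labeling of the edges by a finite alphabet. Its conditions concern
acyclicity, reachability in the product of $S$ with $\mathcal B$, and reachability along
tight constraints. So its existence is expressible in \MSO.

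On a $k$-term, a tree automaton guesses the labels at the leaves. For (C1), it stores
which named events are connected by $S$ in the current subterm. For each of the two
reachability relations, it stores its restriction to the named events twice: once for
the subterm, and once, as a guess, for the surrounding context. The context relation of
a child is determined by that of its parent and by the subterm relation of its sibling,
if any. So the guesses can be checked locally. At the leaf of an edge, the stored
relations give reachability between its ends in the whole graph, which suffices for (C2)
and (C3). There are $2^{O((k+1)^2K^2)}$ states, and $K=O(nM)$.
\end{proof}

\subsection{The second main result: long races prevent definability}

Call a class of graphs \emph{hereditary} if there is a family of partial orders, closed
under induced suborders, such that the class consists of all graphs that have only
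causal edges and whose order is in the family.

\begin{theorem}\label{thm:dich}
Let $\cC$ be a class that is hereditary or has bounded tree-width. Realizability is
\MSO-definable on $\cC$ if and only if $\cC$ has bounded race number. If the race number
is unbounded, definability already fails for $M=1$ and nonstrict constraints.
\end{theorem}

One direction is Theorem~\ref{thm:def}. For the other, we observe that a race compares
cardinalities. Take a $(p,q)$-race that is a cycle, and sets $I\subseteq\{1,\dots,p\}$
and $J\subseteq\{1,\dots,q\}$. The $1$-weighting $w(I,J)$ prescribes the change of time
at each step of the cycle. The change is $+1$ on $a_i$ for $i\in I$, it is $-1$ on $b_j$
for $j\in J$, and it is $0$ on the other steps. Edges off the cycle carry no constraint.

\begin{lemma}\label{lem:balance}
The weighting $w(I,J)$ is realizable if and only if $|I|=|J|$.
\end{lemma}

\begin{proof}
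The changes around a cycle must sum to zero. Conversely, match $I$ with $J$, and add up
the indicator functions of the sets $V\setminus D_{ij}$ over the matched pairs $(i,j)$.
The sum is monotone and has the prescribed changes.
\end{proof}

\begin{lemma}\label{lem:sep}
Fix $s$. Suppose that, for every $r$, some graph of $\cC$ has an $n$-race, for some $n$,
and a partition of its edges into two parts that share at most $s$ events and each
contain at least $r$ marked edges. Then realizability is not definable on $\cC$, even
for $M=1$ and nonstrict constraints.
\end{lemma}

\begin{proof}
Say that $a_i$ is \emph{on} if $i\in I$, and that $b_j$ is on if $j\notin J$. Then
$w(I,J)$ is realizable exactly when $n$ of the $2n$ marked edges are on. One part, say
the second, has at least $n$ marked edges. For each $m\in\{0,\dots,r\}$, choose a
weighting with $m$ edges on in the first part and $n-m$ in the second. All these
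weightings are realizable.

Given a defining sentence, take $r$ at least the number of types in (F2). Two of the
weighted first parts have the same type. Exchanging them preserves the truth of the
sentence but destroys realizability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} for bounded tree-width]
In a $k$-term for a graph with an $n$-race, some subterm contains between one third and
two thirds of the marked edges. It shares at most $k+1$ events with the rest of the
graph. So Lemma~\ref{lem:sep} applies if the race number is unbounded.
\end{proof}

For hereditary classes we use a theorem of Bodlaender and Thilikos~\cite{BT97}: the
tree-width of a graph is bounded by a function of its maximum degree and the length of
its longest induced cycle.

\begin{proof}[Proof of Theorem~\ref{thm:dich} for hereditary classes]
Suppose that the race number is unbounded, and that realizability is definable for
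nonstrict $1$-weightings. We work with the comparability graphs in $\cC$, which have one
causal edge for each pair $u\prec v$. They are closed under induced subgraphs, and they
have unbounded race number by Lemma~\ref{lem:trans}. By the case just proved, every
subclass of bounded tree-width has bounded race number.

The edges of an induced path alternate in direction, by transitivity. This has the
following consequence.
\begin{quote}
$(*)$ Let $P$ be an induced path with at least $4m$ edges. Let $Z$ be a connected set,
disjoint from $P$ and adjacent to both ends of $P$. If no event of $Z$ is above an event
of $P$, or none is below, then $P\cup Z$ induces a graph with an $m$-race.
\end{quote}
Indeed, in the first case, mark $m$ forward edges $a_i$ among the first $2m$ edges of
$P$, and $m$ backward edges $b_j$ among the last $2m$. Then $Z$, together with the parts
of $P$ before $a_i$ and after $b_j$, is a cut. The second case is dual. We now apply
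$(*)$ three times.

First, induced cycles have bounded length. They have tree-width two, and $(*)$ applies
to a long one with $Z$ a single event.

Second, an event $z$ outside an induced path has boundedly many neighbors on it. If $z$
has both a lower and an upper neighbor on the path, then each lower neighbor is adjacent
to each upper one, so all neighbors are within distance two on the path. Otherwise $(*)$
applies to $Z=\{z\}$ and the subpath between its extreme neighbors. These induce a graph
of tree-width at most two, so the subpath has bounded length.

Third, take an $n$-race with $n\ge2$, and shorten its segments to induced paths. Let $Z$
be a shortest path between the ends of $a_n$ and $b_n$ outside $U$, in the graph induced
by the segments other than $U$. Both $U$ and $Z$ are induced paths. So $U\cup Z$ induces
a graph of bounded degree without long induced cycles, and its tree-width is bounded. The
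cut $D_{nn}$ contains $Z$ and avoids $U$, so $(*)$ applies. Hence $U$ has bounded length.
By duality, so does $L$.

Now restrict to the graph induced by this race. It has no edge between $\bigcup_iX_i$ and
$\bigcup_jY_j$. Separate the edges that have an end in $\bigcup_iX_i$ from the others.
The first part contains all the $a_i$, the second contains all the $b_j$, and they share
only events of $L\cup U$. As $n$ is arbitrary, Lemma~\ref{lem:sep} gives a contradiction.
\end{proof}

For instance, take a hereditary class whose orders have bounded width, and in which every
order extends to one with a least and a greatest element. By Example~\ref{ex:races}(b,c)
and Dilworth's theorem, realizability is definable exactly when, for some $m$, no order in
the class contains two mutually incomparable chains of $m$ events. For such classes, the
two-chain example of~\cite{AGJK19} is thus the only obstruction.

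\section{Analyzing concurrent timed systems}

\subsection{Systems and their behaviors}

A \emph{concurrent timed system} $\cT$ has finite sets of ports, states, clocks and
transitions. It runs on graphs whose edges are causal and labeled by ports, where each
event has at most one incoming and one outgoing edge per port. Ports stand for relations
such as process successor, spawn, join, call to return, and send to receive. Each edge
carries a state and a copy of every clock. A transition specifies:
\begin{enumerate}
\item the incoming and outgoing ports of an event, with a state on each;
\item a conjunction of guards comparing incoming clocks with integer constants;
\item for each outgoing clock, either a reset or an incoming clock to be copied.
\end{enumerate}
Thus the model includes ages of messages and stack symbols, clock renaming, and clocks
inherited by spawned threads. Constants are written in unary.

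A \emph{run} assigns transitions to events so that the states agree on every edge. A clock
tested at an event $v$ can be traced back to a unique reset, at an event $u\prec v$. The
guard is then a constraint on $\ts(v)-\ts(u)$. The run is \emph{feasible} if a monotone
map $\ts$ satisfies all these constraints.

The admissible graphs are described by a tree automaton $\cA$ on $k$-terms. We write
$L(\cA)$ for the set of graphs denoted by accepted terms. For stack and queue policies,
and for specifications in propositional dynamic logic, automata of exponential size are
known from the untimed theory~\cite{AGN14,BG19}. A \emph{behavior} of $(\cT,\cA)$ is a
graph of $L(\cA)$ that carries a run of $\cT$.

\subsection{Application: checking emptiness}

\begin{theorem}\label{thm:empty}
Let $\cT$ be a concurrent timed system and $\cA$ a tree automaton on $k$-terms.
\begin{enumerate}
\item[(i)] Given $n$ such that all behaviors have race number less than $n$, one can
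decide whether some behavior has a feasible run in time
$\mathrm{poly}(|\cA|)\cdot2^{\mathrm{poly}(k,n,|\cT|)}$.
\item[(ii)] One can decide whether such an $n$ exists, and compute the least one if so.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given a run on $G$, let $G^+$ be $G$ with a weighted neutral edge from reset to test
for each guard. The run is feasible exactly when $G^+$ is realizable. By
Lemma~\ref{lem:trans}, $\race(G^+)<n+1$. We use the certificates of
Theorem~\ref{thm:def} for this bound.

To make the construction local, we define a second graph $G^*$. It extends $G$ by an
auxiliary event for each incoming and each outgoing clock of each event. The time-stamp of
an auxiliary event stands for the reset time of its clock. Neutral edges imposing equal
time-stamps link the two copies of a clock at the ends of an edge of $G$. They also link
each outgoing clock of an event $v$ to the incoming clock it copies, or to $v$ if it is
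reset. A guard at $v$ becomes a weighted edge between the tested copy and $v$.

The equality edges form a forest, and contracting them gives $G^+$. So $G^*$ is realizable
exactly when $G^+$ is. A certificate for $G^+$ lifts to $G^*$: add all equality edges to
$S$ with increment zero. Hence the run is feasible if and only if $G^*$ has a certificate.

A $k$-term for $G$ yields a $k'$-term for $G^*$, with $k'$ polynomial in $k$ and $|\cT|$.
Each name is replaced by a block of names, each leaf by a small term, and the edges local
to an event are inserted just before its name is forgotten. A tree automaton can guess the
transition of each named event, check its ports and states, and simulate the automaton of
Theorem~\ref{thm:def} on the resulting $k'$-term. This takes
$2^{\mathrm{poly}(k,n,|\cT|)}$ states. We intersect with $\cA$ and test emptiness.

(ii) There is an \MSO{} formula stating that $A$ and $B$ are the two sets of marked edges
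of a race. It guesses a cycle, a direction of traversal and a base event, and then
quantifies over pairs of marked edges and over cuts. By (F1), the accepted terms of
behaviors, annotated with such sets $A$ and $B$, form an effectively regular tree language.
By Parikh's theorem, the set of pairs $(|A|,|B|)$ is effectively semilinear. We can
therefore decide whether it contains only finitely many pairs $(m,m)$, and find the largest.
\end{proof}

If the bound $n$ is not valid, the algorithm in (i) is still an under-approximation. Its
positive answers are correct, and it answers positively whenever some behavior with race
number less than $n$ has a feasible run. By Example~\ref{ex:races}, the theorem treats in
one way sequential and barrier-synchronized systems of bounded tree-width, recursive
programs that spawn unboundedly many noninteracting threads, and fork-join programs in which
every fork has a branch of bounded depth.

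\section{Extension: universality and realizability as a predicate}

A definable property can be negated and placed under quantifiers. Let $\MSO[\Real]$ extend
\MSO{} by atoms $\Real(\bar W)$, which state that the tuple $\bar W$ of edge sets codes a
realizable weighting.

An \MSO{} formula $\theta(\bar Z,\bar W)$ specifies a timed system: on a graph with
observable labeling $\bar Z$, the system may choose any weighting $\bar W$ that satisfies
$\theta$. The \emph{untimed universality problem} over $\cC$ asks, given $M$ and $\theta$,
whether all graphs of $\cC$ satisfy
\[
\forall\bar Z\;\exists\bar W\;\bigl(\theta(\bar Z,\bar W)\wedge\Real(\bar W)\bigr).
\]
This includes asking whether every scenario allowed by an untimed \MSO{} specification has a
feasible execution.

\begin{theorem}\label{thm:univ}
For an \MSO-definable class $\cC$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cC$ has bounded tree-width and bounded race number.
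\item[(ii)] Satisfiability of $\MSO[\Real]$ over $\cC$ is decidable.
\item[(iii)] Untimed universality over $\cC$ is decidable.
\end{enumerate}
The implication from (iii) to (i) holds for every class $\cC$.
\end{theorem}

\begin{proof}
Under (i), Theorem~\ref{thm:def} eliminates the atoms $\Real$, and (F1) gives (ii). Clearly
(ii) implies (iii). Assume (iii). The empty weighting is always realizable, so taking for
$\theta$ a sentence decides the \MSO{} theory of $\cC$. By (F3), the tree-width is bounded.

Suppose that the race number is unbounded. We reduce from Post's correspondence problem,
following the usual pattern for logics that compare cardinalities (cf.~\cite{KR03}). Let
$(u_i,v_i)_{i\in\Delta}$ be an instance over an alphabet $\Sigma$ disjoint from $\Delta$,
and let $\#$ be a new letter. Put
\[
R_u=\{i\,u_i:i\in\Delta\}^+\#,\qquad R_v=\{i\,v_i:i\in\Delta\}^+\#.
\]
The instance has a solution exactly when some $x\in R_u$ and $y\in R_v$ have equal
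projections on $\Delta\cup\{\#\}$ and on $\Sigma\cup\{\#\}$.

Let $\psi(\bar Z)$ state that $\bar Z$ describes a cycle that is a $(p,q)$-race for some
$p,q$, with letters on its marked edges, such that $a_1\cdots a_p$ spells a word
$x\in R_u$ and $b_1\cdots b_q$ spells a word $y\in R_v$. Let $\chi(\bar Z,\bar W)$ state
that $\bar W$ codes some $w(I,J)$ of the following form. For one of the two subalphabets,
$I$ and $J$ are nonempty initial segments of the positions of $x$ and of $y$ that carry a
letter of this subalphabet, and their last positions carry different letters. Both formulae
are in \MSO. Put $\theta=\neg\psi\vee\chi$.

Let $\bar Z$ satisfy $\psi$. By Lemma~\ref{lem:balance}, a realizable $\bar W$ satisfying
$\chi$ exists exactly when two corresponding projections differ at a common position.
Because of the end marker, this just means that they differ. Since $\cC$ contains
$(p,q)$-races for all $p$ and $q$, every pair $(x,y)$ occurs. So universality fails if and
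only if the instance has a solution, contradicting (iii).
\end{proof}

\section{Conclusion}

On hereditary classes and on classes of bounded tree-width, realizability is definable
exactly when races are bounded. Together with tree-width, the same parameter determines the
\MSO-definable classes over which untimed universality is decidable, and bounds on both give
an exponential-time emptiness test.

Bounded races are not necessary for the decidability of emptiness alone: two finite-state
threads between one fork and one join form an ordinary network of timed automata. We have
also not classified definability on classes that are neither hereditary nor of bounded
tree-width. It remains to determine the complexity of deciding whether races are bounded,
and whether Theorem~\ref{thm:def} needs edge quantifiers on dense graphs.

\end{document}
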